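# A Short Proof of Root-n Consistency for Bootstrap Density Estimation with Invertible Moving Average Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chang & Politis (2011) showed that a kernel density estimator computed from a very long residual bootstrap series is uniformly root-n consistent for the marginal density of an invertible moving average process of finite order $p\ge1$. We give a short proof by characteristic functions that uses no earlier theorem on convolution estimators. We keep their kernels, bandwidths and resample size, after correcting misprints and dropping one contradictory kernel condition. The coefficient estimators need only be root-n consistent. The error density need only be bounded and centered, with finite variance and a square-integrable derivative.

**Keywords:** Characteristic function; convolution estimator; empirical likelihood weights; moving-average process; residual bootstrap.

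## 1 Introduction

The kernel estimator of a twice differentiable density generally converges no faster than $n^{-2/5}$. Frees (1994) observed that the rate $n^{-1/2}$ can be reached when the density is that of a suitable function, such as a sum, of several independent observations. The marginal density of a moving average is of this kind, except that the summands must be estimated.

Saavedra & Cao (1999) used this to obtain the pointwise root-n rate for MA(1) processes. Schick & Wefelmeyer (2004) proved functional limit theorems for moving averages of any finite order, and Schick & Wefelmeyer (2007) (SW below) treated invertible linear processes. Truquet (2016) covered many nonlinear models, uniformly on compact intervals, by coupling, U-statistic and martingale arguments. These papers establish more than a rate, and their proofs are correspondingly long.

Chang & Politis (2011) (CP below) replaced the explicit convolution by a kernel estimate from a bootstrap series of length $N\gg n^{5/2}$. Their main result is that this estimate is uniformly root-n consistent in the MA(1) model, and they extend it to MA(p). Their proof takes its central estimates from Theorems 3 and 4 of SW, which rest on tightness criteria in $C_0(\mathbb R)$, moment inequalities for linear processes and uniform expansions of residual-based averages. For the effect of the weights in their estimator, they refer to Müller et al. (2005).

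Here we prove both moving average theorems without those results. One Taylor expansion of $e^{itx}$ and one variance bound control the estimated characteristic function of the errors, and the Cauchy–Schwarz inequality then gives the uniform rate. The weights are handled by a deterministic inequality. Beyond basic analysis we use two classical facts: the Dvoretzky–Kiefer–Wolfowitz inequality, and the root-n consistency of least squares, which CP also take as known.

Several of the ingredients are old:

- Bounding a supremum norm through the Fourier transform goes back, in density estimation, to Parzen (1962). Chesneau et al. (2013) estimate convolutions from iid data by Fourier methods.
- The split into linear terms and a quadratic term bounded in $L^2$ appears in SW.
- Taylor expansion of a residual characteristic function is standard in goodness-of-fit testing (see e.g. Klar et al. (2012)).
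- The identity we use for the weights is familiar from Owen (1990).
- The integration by parts in the bootstrap step is due to Nadaraya (1965).

Our contribution is to combine these into a direct proof.

Section 2 defines the estimator and states the theorems, and section 3 concludes. Appendix A lists the assumptions and compares them with those of CP. Appendix B gives the proofs.

## 2 MA(p) Density Estimation

### 2.1 MA(1)

We observe $X_1,\dots,X_n$ from

$$X_t=\varepsilon_t+a\varepsilon_{t-1},\qquad 0<|a|<1,\quad \varepsilon_t\text{ iid with density }f. \tag{1}$$

Let $h$ be the continuous version of the density of $X_t$. Let $\hat a$ be the least squares estimator of $a$, or any other root-n consistent estimator. For a cutoff $p_n$, such as $\lfloor(\log n)(\log\log n)\rfloor$, the residuals are

$$\hat\varepsilon_j=\sum_{s=0}^{p_n}(-\hat a)^sX_{j-s},\qquad p_n<j\le n.$$

Write $k_b(x)=k(x/b)/b$ for a kernel $k$. The error density is estimated by the weighted estimator of Müller et al. (2005),

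$$\hat f_n(x):=\frac1{n-p_n}\sum_{j=p_n+1}^n w_j\,k_{b_n}(x-\hat\varepsilon_j),\qquad w_j:=\frac1{1+\lambda\hat\varepsilon_j}. \tag{2}$$

Here $\lambda$ makes the weights positive and $\sum w_j\hat\varepsilon_j=0$. CP take $b_n$ proportional to $n^{-1/4}$.

Given the data, draw the $\varepsilon_j^*$ independently from $\hat f_n$, and put $X_j^*=\varepsilon_j^*+\hat a\varepsilon_{j-1}^*$ for $1\le j\le N=N(n)$. With a second kernel $K$ and a constant $D>0$, the estimator of $h$ is

$$\hat h_n^*(x):=\frac1N\sum_{j=1}^NK_{d_N}(x-X_j^*),\qquad d_N:=DN^{-1/5}. \tag{3}$$

Throughout, $O_P$ refers to the joint law of the data and the resample.

**Theorem 2.1.** *In model (1), suppose that the conditions of Section 4.1 hold and that $n^{5/2}/N=O(1)$. Then*

$$\sup_{x\in\mathbb R}|\hat h_n^*(x)-h(x)|=O_P(n^{-1/2}).$$

Section 4.2 shows that this contains Theorem 2.1 of CP.

### 2.2 Extension to MA(p)

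Let

$$X_t=\varepsilon_t+\sum_{s=1}^pa_s\varepsilon_{t-s},\qquad a_p\ne0,\quad \varepsilon_t\text{ iid with density }f, \tag{4}$$

where $\theta(z):=1+\sum_{s=1}^pa_sz^s$ has no zero in $|z|\le1$. Some of $a_1,\dots,a_{p-1}$ may vanish.

Let $\hat\theta$ be the same polynomial with estimated coefficients $\hat a_s$. Expand $1/\theta(z)=\sum_{s\ge0}\pi_sz^s$ and $1/\hat\theta(z)=\sum_{s\ge0}\hat\pi_sz^s$ about zero. Define $\hat f_n$ and $\hat h_n^*$ by (2) and (3), now with

$$\hat\varepsilon_j=\sum_{s=0}^{p_n}\hat\pi_sX_{j-s},\qquad X_j^*=\varepsilon_j^*+\sum_{s=1}^p\hat a_s\varepsilon_{j-s}^*.$$

**Theorem 2.2.** *In model (4), suppose that the conditions of Section 4.1 hold and that $n^{5/2}/N=O(1)$. Then $\sup_x|\hat h_n^*(x)-h(x)|=O_P(n^{-1/2})$.*

This contains Theorem 2.2 of CP, once the misprinted exponent and summation limits there are corrected.

## 3 Conclusions

For invertible moving averages satisfying the conditions of Section 4.1, uniform root-n consistency of the bootstrap estimator follows from elementary second-moment bounds on a characteristic function. The argument allows nonnegative kernels, and it needs two moments of the errors where SW assume four.

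We obtain the rate only, and not the limit laws of SW. We do not treat the nonlinear autoregression theorem of CP, which is a separate result conditional on a conjecture.

## 4 Appendix A: Technical conditions

### 4.1 MA(1), MA(p)

On the errors and the residuals:

**(F)** $f$ has mean zero and finite variance, and is bounded and absolutely continuous with $f'\in L^2$.

**(A)** $\hat a_s-a_s=O_P(n^{-1/2})$ for $1\le s\le p$.

**(P)** $p_n\le n/2$ for large $n$, and $\rho^{p_n}=O(n^{-1})$, where $1/\rho$ is the smallest modulus of a zero of $\theta$. In model (1), $\rho=|a|$.

On the estimator of the error density:

**(W)** If the residuals take both signs, $\lambda$ is the solution of $\sum w_j\hat\varepsilon_j=0$ with all $w_j>0$. Otherwise $\lambda=0$.

**(K1)** $k$ is a twice continuously differentiable probability density with mean zero and finite variance, and $k,k',k''\in L^2$.

**(B)** $b_n=O(n^{-1/4})$ and $b_n^{-1}=O(n^{3/10})$.

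On the final kernel:

**(K2)** $K$ is an absolutely continuous probability density with $\int|K'|<\infty$ and $\int|z|K(z)\,dz<\infty$.

The solution in (W) exists and is unique, because $\sum\hat\varepsilon_j/(1+\lambda\hat\varepsilon_j)$ decreases strictly from $+\infty$ to $-\infty$ on the interval where all denominators are positive. Since $1-w_j=\lambda w_j\hat\varepsilon_j$, the weights average to one, so $\hat f_n$ is a probability density.

### 4.2 Comparison with the conditions of CP

The hyphenated labels below are those of CP.

- **(F).** CP invoke a condition (SW-F) without printing it. Condition (F) of SW includes mean zero, a finite fourth moment, and absolute continuity with $f'$ bounded and integrable. This implies our (F).
- **(A).** For an invertible MA(p) process with iid centered errors of finite variance, the least squares estimators have errors $O_P(n^{-1/2})$ (see Fuller (1996), chapter 8).
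- **(P).** Condition (SW-R) requires $p_n/n\to0$ and $np_nc^{2p_n}\to0$ for all $|c|<1$. Taking $c=\rho^{1/2}$ gives (P). The explicit cutoffs of CP also satisfy (P). In their MA(1) cutoff, "min" must be read as "max" for (SW-R) to hold.
- **(W).** This is (MSW-W), with the root specified as the one that gives the empirical likelihood weights. We show below that the case "otherwise" has probability tending to zero.
- **(K1).** As printed, (SW-K) requires both $k\ge0$ and $\int t^2k(t)\,dt=0$, which no kernel satisfies. We keep $k\ge0$, so that $\hat f_n$ can be sampled, and drop the other requirement. What remains implies (K1), since bounded integrable functions lie in $L^2$.
- **(B).** This holds for $b_n$ proportional to $n^{-1/4}$. It also holds under (SW-B), which gives $nb_n^4=O(1)$ and $n^{-3/4}b_n^{-5/2}\to0$.
- **(K2).** In (ST-K), $K$ is a twice differentiable density for which the Lebesgue integrals of $K'(z)$ and $z^2K'(z)$ exist. Fubini's theorem then gives $\int|z|K\le\frac12\int z^2|K'|<\infty$.

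## 5 Appendix B: Proofs

The conditions of Section 4.1 are in force, and model (1) is the case $p=1$ of (4). We write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$, $C$ for constants, and

$$b=b_n,\qquad d=d_N,\qquad v(t)=1+|t|,\qquad \langle y_j\rangle=\frac1{n-p_n}\sum_{j=p_n+1}^ny_j.$$

Let $\varphi$, $\hat\varphi$ and $\kappa$ be the characteristic functions of $f$, $\hat f_n$ and $k$. By (F), the functions $f$, $f'$ and $xf(x)$ lie in $L^2$. Together with (K1), Plancherel's theorem gives

$$v\varphi,\quad \varphi',\quad v^2\kappa\ \in L^2.$$

Put $a_0=\hat a_0=1$, and let $\hat h_n$ be the density of $X_j^*$ given the data. The characteristic functions of $h$ and $\hat h_n$ each contain two factors in $L^2$, provided $\hat a_p\ne0$, which holds with probability tending to one. Fourier inversion then gives

$$\|\hat h_n-h\|_\infty\le\int\Big|\prod_{s=0}^p\hat\varphi(\hat a_st)-\prod_{s=0}^p\varphi(a_st)\Big|\,dt. \tag{5}$$

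It also shows that $h$ is Lipschitz, since $\int|t\varphi(t)\varphi(a_pt)|\,dt<\infty$.

### 5.1 Effect of the bootstrap length

**Lemma 5.1.** $\|\hat h_n^*-h\|_\infty\le\|\hat h_n-h\|_\infty+O_P(N^{-1/5})$.

*Proof.* The empirical distribution function $G_\ell$ of $\ell$ iid variables with any distribution function $G$ satisfies $P(\|G_\ell-G\|_\infty>y)\le2e^{-2\ell y^2}$ (Dvoretzky et al. (1956), Massart (1990)).

Let $H^*$ be the empirical distribution function of the $X_j^*$, and $\hat H$ the distribution function of $\hat h_n$. Given the data, the $X_j^*$ with $j$ in a fixed residue class modulo $p+1$ are iid. Applying the inequality to each class gives $\|H^*-\hat H\|_\infty=O_P(N^{-1/2})$. Integration by parts yields

$$\hat h_n^*-h=(K_d)'*(H^*-\hat H)+K_d*(\hat h_n-h)+(K_d*h-h).$$

In supremum norm, the first term is $O_P(d^{-1}N^{-1/2})=O_P(N^{-3/10})$ and the second is at most $\|\hat h_n-h\|_\infty$. The third is $O(d)=O(N^{-1/5})$, because $h$ is Lipschitz and $\int|z|K<\infty$. □

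### 5.2 The estimated characteristic function

We need one property of the residuals, which is checked for each model below. With probability tending to one,

$$\hat\varepsilon_j-\varepsilon_j=\sum_{s\ge1}\delta_sX_{j-s},\qquad|\delta_s|\le Mc_s, \tag{6}$$

where the $\delta_s$ do not depend on $j$, $M=O_P(1)$, and the $c_s=c_{n,s}\ge0$ are nonrandom with $\sum_sc_s=O(n^{-1/2})$.

**Lemma 5.2.** *If (6) holds, then $\Delta:=\hat\varphi-\varphi$ satisfies*

$$\|\Delta\|=O_P(n^{-1/4}),\qquad\|\Delta/v\|=O_P(n^{-1/2}).$$

*Proof.* Minkowski's inequality gives $E(\sum_sc_s|X_{j-s}|)^2=O(n^{-1})$, so

$$\langle(\hat\varepsilon_j-\varepsilon_j)^2\rangle=O_P(n^{-1}). \tag{7}$$

Hence $\mu:=\langle\hat\varepsilon_j\rangle=O_P(n^{-1/2})$, while $\langle|\hat\varepsilon_j|\rangle\to E|\varepsilon_0|>0$ in probability. In particular, the residuals take both signs with probability tending to one.

*The weights.* From $1-w_j=\lambda w_j\hat\varepsilon_j$ and $\langle w_j\hat\varepsilon_j\rangle=0$ we get $\mu=\lambda\langle w_j\hat\varepsilon_j^2\rangle$. As the weights are positive,

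$$|\mu|=|\lambda|\langle w_j\hat\varepsilon_j^2\rangle=\langle|1-w_j||\hat\varepsilon_j|\rangle.$$

So $B:=\langle w_j|\hat\varepsilon_j|\rangle$ is within $|\mu|$ of $\langle|\hat\varepsilon_j|\rangle$, and $B\to E|\varepsilon_0|$ in probability. Since $\langle w_j\rangle=1$, Cauchy–Schwarz gives $B^2\le\langle w_j\hat\varepsilon_j^2\rangle$. Therefore

$$\langle|1-w_j|\rangle=|\lambda|B\le|\mu|/B=O_P(n^{-1/2}). \tag{8}$$

*The expansion.* Put

$$\psi(t)=\langle w_je^{it\hat\varepsilon_j}\rangle,\qquad S_0(t)=\langle e^{it\varepsilon_j}-\varphi(t)\rangle,\qquad S_s(t)=\langle X_{j-s}e^{it\varepsilon_j}\rangle\quad(s\ge1).$$

Remove the weights from $\psi$, and apply $|e^{iy}-1-iy|\le y^2$ with $y=t(\hat\varepsilon_j-\varepsilon_j)$. By (6),

$$|\psi(t)-\varphi(t)|\le\langle|1-w_j|\rangle+|S_0(t)|+M|t|\sum_{s\ge1}c_s|S_s(t)|+t^2\langle(\hat\varepsilon_j-\varepsilon_j)^2\rangle. \tag{9}$$

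The summands of $S_0$ are bounded, centered and independent. For $s\ge1$, the summands of $S_s$ are centered with variance $EX_0^2$, because $X_{j-s}$ is centered and independent of $\varepsilon_j$. Each involves only $p+2$ errors, so it is correlated with at most $(p+2)^2$ summands. Thus $E|S_s(t)|^2\le C/n$, uniformly in $s\ge0$ and $t$.

By Fubini's theorem, $E\|uS_s\|\le Cn^{-1/2}\|u\|$ for every nonrandom function $u$, which may depend on $n$. Multiply (9) by $|u|$ and take norms. Using (7), (8), Markov's inequality and $\|tu\|\le\|u\|+\|t^2u\|$, we obtain

$$\|u(\psi-\varphi)\|=O_P\big(n^{-1/2}\|u\|+n^{-1}\|t^2u\|\big). \tag{10}$$

*The smoothing.* Since $\hat\varphi(t)=\kappa(bt)\psi(t)$,

$$\Delta(t)=\kappa(bt)\{\psi(t)-\varphi(t)\}+\{\kappa(bt)-1\}\varphi(t).$$

For the first term, use (10) with $u(t)=\kappa(bt)$ and with $u(t)=\kappa(bt)/v(t)$. For the second, use $t\varphi\in L^2$ and $|\kappa(y)-1|\le C\min(|y|,y^2)$, which holds because $k$ is centered with finite variance. This gives

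$$\begin{aligned}
\|\Delta\|&=O_P\big(n^{-1/2}b^{-1/2}+n^{-1}b^{-5/2}+b\big),\\
\|\Delta/v\|&=O_P\big(n^{-1/2}+n^{-1}b^{-3/2}+b^2\big).
\end{aligned}$$

By (B), these are $O_P(n^{-1/4})$ and $O_P(n^{-1/2})$ respectively. □

### 5.3 Proof of Theorem 2.1

*Proof.* Fix $r\in(|a|,1)$. With probability tending to one, $|\hat a|\le r$ and $|\hat a-a|\le|a|/2$, and we work on this event. We have $\varepsilon_j=\sum_{s\ge0}(-a)^sX_{j-s}$ and $|\hat a^s-a^s|\le sr^{s-1}|\hat a-a|$. So (A) and (P) give (6) with

$$M=1+n^{1/2}|\hat a-a|,\qquad c_s=\begin{cases}n^{-1/2}sr^{s-1},&s\le p_n,\\ |a|^s,&s>p_n.\end{cases}$$

The integrand in (5) is at most $|\Delta(t)\hat\varphi(\hat at)|+|\varphi(t)||\hat\varphi(\hat at)-\varphi(at)|$, where

$$\hat\varphi(\hat at)=\Delta(\hat at)+\varphi(\hat at),\qquad\varphi(\hat at)-\varphi(at)=\int_a^{\hat a}t\varphi'(\alpha t)\,d\alpha.$$

For $\alpha$ between $a$ and $\hat a$, both $|\alpha|$ and $v(\alpha t)/v(t)$ lie between fixed positive constants. Cauchy–Schwarz and a change of scale therefore give

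$$\int|\Delta(t)\hat\varphi(\hat at)|\,dt\le C\|\Delta\|^2+C\|\Delta/v\|\,\|v\varphi\|, \tag{11}$$

$$\int|\varphi(t)||\hat\varphi(\hat at)-\varphi(at)|\,dt\le C\|v\varphi\|\,\|\Delta/v\|+C|\hat a-a|\,\|t\varphi\|\,\|\varphi'\|. \tag{12}$$

Both bounds are $O_P(n^{-1/2})$ by Lemma 5.2 and (A). Hence $\|\hat h_n-h\|_\infty=O_P(n^{-1/2})$. Since $N^{-1/5}=O(n^{-1/2})$, Lemma 5.1 completes the proof. □

### 5.4 Proof of Theorem 2.2

*Proof.* Let $r=\rho^{1/2}$. The polynomial $\theta$ has no zero in $|z|\le1/r$. By (A), the same is true of $\hat\theta$ with probability tending to one, and $1/\hat\theta-1/\theta=O_P(n^{-1/2})$ uniformly on this disk. Cauchy's estimates give a single $M=O_P(1)$ such that, for all $s$,

$$|\pi_s|\le Mr^s,\qquad|\hat\pi_s-\pi_s|\le Mn^{-1/2}r^s.$$

Now $\varepsilon_j=\sum_{s\ge0}\pi_sX_{j-s}$, and $r^{p_n}=O(n^{-1/2})$ by (P). So (6) holds with $c_s=n^{-1/2}r^s$ for $s\le p_n$ and $c_s=r^s$ for $s>p_n$, and Lemma 5.2 applies.

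In (5), exchange the factors one at a time, beginning with $s=0$ and $s=p$. Characteristic functions are bounded by one, so the integrand is at most

$$|\Delta(t)\hat\varphi(\hat a_pt)|+|\varphi(t)||\hat\varphi(\hat a_pt)-\varphi(a_pt)|+|\varphi(t)\varphi(a_pt)|\sum_{s=1}^{p-1}|\hat\varphi(\hat a_st)-\varphi(a_st)|.$$

Inequalities (11) and (12) used only $a\ne0$ and $|\hat a-a|\le|a|/2$. They show that the first two terms, and every later term with $a_s\ne0$, have integral $O_P(n^{-1/2})$.

If $a_s=0$, then, with $B$ as in (8),

$$|\hat\varphi(\hat a_st)-1|\le|\hat a_st|\int|x|\hat f_n(x)\,dx\le|\hat a_st|(B+Cb)=|t|\,O_P(n^{-1/2}).$$

Since $t\varphi(t)\varphi(a_pt)$ is integrable, these terms also contribute $O_P(n^{-1/2})$. The theorem follows from Lemma 5.1. □
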